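\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
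\newcommand{\dd}{\mathrm d}
\newcommand{\eN}{\varepsilon_N}
\newcommand{\step}[2]{\medskip\noindent\emph{Step #1.} (#2).}

\title{One feedback for all initial distributions in mean field control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a single Lipschitz feedback that reads the distribution of the population can be nearly optimal for all initial distributions of a mean field control problem. For smooth, possibly nonconvex, costs on the torus, this is the case if and only if the optimal initial drifts form a convex set at each initial distribution. When this condition fails, as in the Kuramoto model with strong interaction, the worst-case regret is bounded away from zero whatever the Lipschitz constant. A finite population then does better. With $N$ particles, the smallest worst-case regret of a $K$-Lipschitz feedback has the exact order $\min\{1,(\log N)/K\}$, for $K$ up to a power of $N$. The lower bound comes from a fixed point argument. The upper bound is attained by a feedback that stores its past decisions in high Fourier modes of the population.
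\end{abstract}

\section{Introduction}

Soner, Teichmann and Yan \cite{STY} solve mean field control problems by training a feedback $\alpha(t,x,\mu)$ on one simulation of $N$ particles. Their hypothesis classes consist of maps that are bounded by $K$ and $K$-Lipschitz in $(x,\mu)$. For each fixed initial distribution, they prove that the trained value converges when first $N$ and then $K$ tends to infinity. They also report, in their study of the Kuramoto model, that a trained network remains accurate when the initial distribution is changed.

Without common noise, such a transfer is the main reason for letting the feedback read $\mu$. For one initial distribution the optimal flow is deterministic, and a function of $(t,x)$ is enough. We therefore study the best transfer that the class allows. With $J^N$ the cost of the particle system and $v$ the mean field value, we set
$$
R^N_K:=\inf_{\alpha\ K\text{-Lipschitz}}\ \sup_{\mu}\ \big[J^N(\mu,\alpha)-v(\mu)\big],
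$$
and ask when $R^N_K$ tends to zero, and how fast. We work in continuous time, in which the examples of \cite{STY} are formulated.

\medskip
\noindent\emph{Existing approaches with population-dependent feedbacks.}
Networks that take the distribution as an input are also used in \cite{DLZ,PW}. For mean field games, Perrin et al.\ \cite{Perrin} call a policy that serves every initial distribution a master policy, and approximate it by neural networks. Whether the continuity of such an approximation has a price is a separate question. To our knowledge it has not been settled for nonconvex mean field control.

\medskip
\noindent\emph{Related theoretical results.}
Convergence rates for the $N$-particle values are obtained in \cite{CDJS,DDJ,Munoz}. These concern unrestricted controls. The value function is smooth on an open dense set \cite{CS}, on which the $N$-particle feedbacks converge \cite{CJMS}. Our question is about the complement of that set. In finite dimensions, Pradhan and Y\"uksel \cite{PY} prove that Lipschitz policies are nearly optimal for a fixed nondegenerate diffusion. For deterministic problems, Kunisch and V\'asquez-Varas \cite{KV} construct smooth feedbacks that are nearly optimal uniformly in the initial state if the value function is $C^1$ or semiconvex, and in an $L^p$ sense if it is semiconcave. These are the closest results that we know. They give sufficient conditions, and do not relate the Lipschitz constant to the size of the noise.

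Several ideas that we use are classical. Continuous feedbacks are known to be weaker than discontinuous ones, for topological reasons, in differential games \cite{KS} and in stabilization \cite{Sontag}. The same obstruction explains why a bistable circuit cannot always decide in bounded time \cite{Marino,Lamport}. A small noise moves a system off an unstable equilibrium in logarithmic time \cite{Kifer}, and the use of the state to carry information to later controls goes back to Witsenhausen \cite{Wit}. We also rely on a unique continuation theorem of Briani and Cardaliaguet \cite{BC}.

\medskip
\noindent\emph{Contributions of this paper.}
Let $\cV(\mu)$ be the set of values at time zero of the drifts that are optimal for $\mu$. The first three items below form Theorem~\ref{thm:main}.
\begin{itemize}
\item In the mean field problem, Lipschitz feedbacks with arbitrarily small worst-case regret exist if and only if $\cV(\mu)$ is convex for every $\mu$. In this case $R^N_K\to0$ as $K,N\to\infty$ in any manner.
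\item In every other model, for large $N$ and $1\le K\le N^{1/(3d+9)}$,
$$
c\,\min\Big\{1,\frac{\log N}{K}\Big\}\le R^N_K\le C\,\min\Big\{1,\frac{\log N}{K}\Big\}.
$$
Although the state space is infinite-dimensional, this order depends neither on $d$ nor on the structure of the set of optimizers.
\item In these models the regret vanishes if and only if $K/\log N\to\infty$. In particular, it does not vanish in the order of limits used in \cite{STY}, and it does in the opposite order.
\item The parameters of the sub-critical and super-critical Kuramoto experiments in \cite{STY} fall in the first and in the second case, respectively.
\end{itemize}

\medskip
\noindent\emph{Organization of the paper.}
Section~\ref{sec:problem} defines the control problems and collects basic estimates. Section~\ref{sec:feedback} constructs the feedback that attains the upper bound. Examples are in Section~\ref{sec:examples}. The main theorem is stated and proved in Section~\ref{sec:convergence}, and Section~\ref{sec:conclusion} discusses its scope. The Appendix contains the proof of unique continuation.

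\subsection{Notations}
Let $\T^d=(\R/2\pi\Z)^d$, let $\cP$ be the compact space of probability measures on $\T^d$ with the distance $\cW_1$, and let $U$ be the uniform distribution. Densities are taken with respect to $U$. We write $\mu(\phi)=\int\phi\,\dd\mu$, $e_k(x)=e^{\mathrm ik\cdot x}$ and $\hat\mu(k)=\mu(e_k)$ for $k\in\Z^d$. The law of $X$ is $\cL(X)$, and the empirical measure of $x^N\in(\T^d)^N$ is $\mu^N(x^N)$.

The norm of $C^j(\T^d)$ is $\|\cdot\|_j$. We fix $r:=d+12$ and set
$$
\|\mu-\nu\|_*:=\sup_{\|\phi\|_r\le1}|\mu(\phi)-\nu(\phi)|\le C\,\cW_1(\mu,\nu),
\qquad
\|a\|_{\infty,r}:=\sup_t\|a(t,\cdot)\|_r .
$$
With this choice, the Fourier coefficients of $\psi=\sum_l\psi_le_l$ satisfy
\begin{equation}\label{eq:fourier}
\sum_l(1+|l|)^{10}|\psi_l|\le C\|\psi\|_{r-1}.
\end{equation}
The projection of $\R$ onto $[-A,A]$ is $\chi_A$, and $\chi:=\chi_1$. Unless stated otherwise, $c,C>0$ depend only on the data of the problem and may change from line to line. The same holds for the threshold in the phrase ``for large $N$''. Finally, $\gamma:=1/(3d+9)$.

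\section{Control problems}\label{sec:problem}

We are given a horizon $T>0$, a discount rate $\beta\ge0$ and costs $F,G:\cP\to\R$.

\begin{assumption}[Standing assumption]\label{asm}
The functions $F$ and $G$ have linear derivatives $\delta_\mu^nF(\mu,y_1,\dots,y_n)$ and $\delta^n_\mu G(\mu,y_1,\dots,y_n)$ of every order $n$. These are smooth in $y$, and all their $y$-derivatives are continuous on $\cP\times(\T^d)^n$.
\end{assumption}

No convexity is assumed. Smooth pair interactions and smooth functions of finitely many Fourier coefficients are examples.

\subsection{Mean field optimal control problem}

For $K\ge1$, let $\cC_K$ be the set of Borel maps $\alpha:[0,T]\times\T^d\times\cP\to\R^d$ such that
$$
|\alpha|\le K,\qquad |\alpha(t,x,\mu)-\alpha(t,y,\nu)|\le K\big(|x-y|+\cW_1(\mu,\nu)\big),
$$
and let $\cC:=\bigcup_K\cC_K$. These are the bounds imposed on the $K$-th hypothesis class in \cite{STY}. A feedback $\alpha\in\cC$ generates the flow
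\begin{equation}\label{eq:mf}
\dd X_t=\alpha(t,X_t,\mu_t)\,\dd t+\sqrt2\,\dd W_t,\qquad \mu_t=\cL(X_t).
\end{equation}
Along any flow of measures we write $\alpha_t:=\alpha(t,\cdot,\mu_t)$ and
\begin{equation}\label{eq:I}
I_{s,t}:=\int_s^te^{-\beta z}\Big[\frac12\mu_z(|\alpha_z|^2)+F(\mu_z)\Big]\dd z .
\end{equation}
If \eqref{eq:mf} starts from $\mu_s=\mu$, the cost and the value are
$$
J(s,\mu,\alpha):=I_{s,T}+e^{-\beta T}G(\mu_T),\qquad v(s,\mu):=\inf_{\alpha\in\cC}J(s,\mu,\alpha).
$$
We omit $s$ when it is zero. A \emph{drift} is a feedback $a(t,x)$ that does not depend on the measure.

\begin{proposition}[Optimal drifts]\label{prop:opt}
The value $v(s,\mu)$ is also the minimum of the cost over all weak solutions $(m,a)$ of $\partial_tm=\Delta m-\operatorname{div}(am)$, $m_s=\mu$, with $m_t\in\cP$ and $\int m_t(|a_t|^2)\dd t<\infty$. Every minimizer has $a=-\nabla u$, where
\begin{equation}\label{eq:mfg}
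\begin{aligned}
-\partial_tu+\beta u-\Delta u+\tfrac12|\nabla u|^2&=\delta_\mu F(m_t,\cdot),& u(T)&=\delta_\mu G(m_T,\cdot),\\
\partial_tm-\Delta m-\operatorname{div}(m\nabla u)&=0,& m_s&=\mu .
\end{aligned}
\end{equation}
For each $j$, the norms of these optimal drifts in $C^j([s,T]\times\T^d)$ are bounded by a constant $C_j$ independent of $(s,\mu)$.
\end{proposition}

\begin{proof}
Existence and \eqref{eq:mfg} are classical; see \cite[Proposition 3.1]{BC}, whose argument is unaffected by the weight $e^{-\beta t}$. Namely, the kinetic energy is convex and lower semicontinuous in $(m,am)$, so a minimizer exists. By the same convexity it also minimizes the cost in which $F$ and $G$ are linearized along $m$. The verification theorem for that standard control problem gives $a=-\nabla u$.

The data of the equation for $u$ are bounded in every $C^j(\T^d)$. The maximum principle bounds $u$ and $\nabla u$, and parabolic regularity then bounds all space derivatives. Suppose that $u,\dots,\partial_t^nu$ are bounded in every $C^j(\T^d)$. By the second equation, $t\mapsto m_t$ has $n+1$ bounded derivatives as a distribution. By Assumption~\ref{asm}, so does $t\mapsto\delta_\mu F(m_t,\cdot)$ in every $C^j(\T^d)$. The first equation then bounds $\partial_t^{n+1}u$. In particular $-\nabla u\in\cC$, so the minimum equals $v(s,\mu)$.
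\end{proof}

We call a drift \emph{regular} if $\sup_t\|a(t,\cdot)\|_j\le C_j$ for all $j$. The regular drifts form a convex set.

\begin{lemma}[Stability]\label{lem:stab}
Let $a,a'$ be regular drifts.
\begin{enumerate}
\item[(a)] $|J(s,\mu,a)-J(s,\mu',a')|\le C(\|\mu-\mu'\|_*+\|a-a'\|_{\infty,r})$. In particular, $v(s,\cdot)$ is Lipschitz.
\item[(b)] The map $J(s,\cdot,a)-J(s,\cdot,a')$ is Lipschitz for $\|\cdot\|_*$ with constant $C\|a-a'\|_{\infty,r}$.
\item[(c)] If $a=-\nabla u$ is optimal for $(s,\cL(X))$ and $\zeta$ is a square integrable random vector, then
$$
v(s,\cL(X+\zeta))\le v(s,\cL(X))-e^{-\beta s}\,\E[a(s,X)\cdot\zeta]+C\,\E|\zeta|^2 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
The backward Kolmogorov equation of a regular drift propagates each $C^j$ norm, up to a constant. By duality, the flows $m,m'$ of $(\mu,a),(\mu',a')$ satisfy $\|m_t-m'_t\|_*\le CD$, where $D:=\|\mu-\mu'\|_*+\|a-a'\|_{\infty,r}$. This gives (a).

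Since $m$ is linear in $\mu$, the linear derivative of $J(s,\cdot,a)$ at $\mu$ is $e^{-\beta s}u^{\mu,a}(s,\cdot)$, where $u^{\mu,a}$ solves
$$
-\partial_tu+\beta u-\Delta u-a\cdot\nabla u=\tfrac12|a|^2+\delta_\mu F(m_t,\cdot),\qquad u(T)=\delta_\mu G(m_T,\cdot).
$$
These functions are bounded in every $C^j(\T^d)$. Subtracting the equations gives $\|u^{\mu,a}-u^{\mu',a'}\|_{\infty,r}\le CD$. The case $\mu=\mu'$ proves (b). The case $a=a'$ gives
$$
J(s,\mu',a)\le J(s,\mu,a)+e^{-\beta s}(\mu'-\mu)\big(u^{\mu,a}(s,\cdot)\big)+C\|\mu'-\mu\|_*^2 .
$$
If $a$ is optimal, then $u^{\mu,a}$ is the function $u$ of \eqref{eq:mfg}, and (c) follows from Taylor's formula.
\end{proof}

Let $\cA(\mu)$ be the set of optimal drifts $-\nabla u$ for $(0,\mu)$. It contains every continuous regular drift that is optimal, because $m_t$ has full support for $t>0$. Hence the graph of $\cA(\cdot)$ is compact in $\cP\times C^\infty([0,T]\times\T^d)$. The set of \emph{optimal initial drifts} is the compact set
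$$
\cV(\mu):=\{a(0,\cdot):a\in\cA(\mu)\}\subset L^2(\mu;\R^d).
$$
We measure its lack of convexity by
\begin{equation}\label{eq:Lambda}
\Lambda:=\sup_{\mu\in\cP}\ \max_{q\in\overline{\operatorname{conv}}\,\cV(\mu)}\ \frac12\operatorname{dist}_{L^2(\mu)}\big(q,\cV(\mu)\big)^2<\infty .
\end{equation}
Thus $\Lambda=0$ if and only if every $\cV(\mu)$ is convex. The next result is \cite[Proposition 2.1]{BC} when $\beta=0$. A proof for all $\beta$ is in the Appendix.

\begin{proposition}[Unique continuation]\label{prop:uc}
If two smooth solutions of \eqref{eq:mfg} have the same $m$ and the same $\nabla u$ at time zero, then they have the same $m$ and $\nabla u$ on $[0,T]$.
\end{proposition}

\subsection{$N$-particle system}

The particles follow
$$
\dd X^i_t=\alpha(t,X^i_t,\mu^N_t)\,\dd t+\sqrt2\,\dd W^i_t,\qquad \mu^N_t:=\frac1N\sum_{i=1}^N\delta_{X^i_t},
$$
with independent Brownian motions. Their pathwise cost is $I_{0,T}+e^{-\beta T}G(\mu^N_T)$, where \eqref{eq:I} is evaluated along $\mu^N$. Its expectation is denoted by $J^N(x^N,\alpha)$ if the particles start from $x^N$, and by $J^N(\mu,\alpha)$ if they start independently from $\mu$. The worst-case regrets are
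$$
R_K:=\inf_{\alpha\in\cC_K}\sup_{\mu\in\cP}\big[J(\mu,\alpha)-v(\mu)\big],\qquad
R^N_K:=\inf_{\alpha\in\cC_K}\sup_{\mu\in\cP}\big[J^N(\mu,\alpha)-v(\mu)\big].
$$

Most of our estimates are pathwise, and in them we write $\mu_t$ for $\mu^N_t$. It\^o's formula gives
\begin{equation}\label{eq:ito}
\dd\hat\mu_t(k)=\big[-|k|^2\hat\mu_t(k)+\mathrm ik\cdot\mu_t(\alpha_te_k)\big]\dd t+\dd M_t(k),
\qquad
M_t(k)=\frac{\sqrt2}N\sum_{i=1}^N\int_0^t\nabla e_k(X^i_z)\cdot\dd W^i_z .
\end{equation}
Set
$$
\eN:=N^{-1/3},\qquad \Omega_N:=\Big\{\sup_{t\le T}|M_t(k)|\le\eN|k|^2\ \text{ for all }k\in\Z^d\Big\}.
$$
The real and imaginary parts of $M(k)$ have quadratic variation at most $2T|k|^2/N$. By the exponential martingale inequality, for every feedback and every initial condition,
\begin{equation}\label{eq:prob}
\PP(\Omega_N^c)\le4\sum_{k\ne0}\exp\big(-|k|^2N^{1/3}/(8T)\big)\le C/N .
\end{equation}
We record two consequences of \eqref{eq:ito} on $\Omega_N$, both obtained by integrating by parts in time. First,
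\begin{equation}\label{eq:duhamel}
\Big|\hat\mu_t(k)-e^{-|k|^2(t-s)}\hat\mu_s(k)-\int_s^te^{-|k|^2(t-z)}\,\mathrm ik\cdot\mu_z(\alpha_ze_k)\,\dd z\Big|\le2\eN|k|^2 .
\end{equation}
Second, by expansion in Fourier series, simultaneously for all test functions $\psi_z(x)$,
\begin{equation}\label{eq:weak}
\Big|\mu_t(\psi_t)-\mu_s(\psi_s)-\int_s^t\mu_z(\partial_z\psi+\Delta\psi+\alpha_z\cdot\nabla\psi)\,\dd z\Big|
\le C\eN\sup_z\big(\|\psi_z\|_{d+3}+\|\partial_z\psi_z\|_{d+3}\big).
\end{equation}
The mean field flow satisfies \eqref{eq:ito} with $M=0$. We include it as the case $N=\infty$, with $\varepsilon_\infty=0$.

\section{Construction of the feedback}\label{sec:feedback}

A controller with memory would select an optimal drift at time zero and keep it. A Lipschitz feedback has no memory, and it cannot make a discontinuous selection at once. We select the drift one bit at a time and let the population store the bits.

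\subsection{A tree of optimal drifts}

Set $\cA:=\bigcup_\mu\cA(\mu)$. A \emph{word} $w$ is a finite sequence of signs $\pm1$, and $w\pm$ are its two extensions by one letter.

\begin{lemma}\label{lem:tree}
There are nonempty sets $\cA_w$ such that $\cA_\emptyset=\cA$, $\cA_w=\cA_{w+}\cup\cA_{w-}$, and the $\|\cdot\|_{\infty,r}$-diameter of $\cA_w$ is at most $Cn^{-18}$ when $w$ has length $n-1$.
\end{lemma}

\begin{proof}
By the Kolmogorov--Tikhomirov estimate \cite{KT}, a bounded subset of $C^{r+l}([0,T]\times\T^d)$ can be covered by $\exp(C\delta^{-(d+1)/l})$ sets of $C^r$-diameter $\delta$. Take $l=18(d+1)$. For some integer $p$ and each $j\ge1$, we get a partition of $\cA$ into sets of diameter at most $2^{-18j}$, labelled by words of length $p2^j$. We use consecutive blocks of $p2^j$ letters to specify a cell of each partition, and let $\cA_w$ consist of the drifts compatible with $w$. Whenever a nonempty set has an empty child, we replace the subtree of that child by a copy of the subtree of its sibling.
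\end{proof}

Choose $a_w\in\cA_w$ and define
$$
v_w(t,\mu):=\inf_{a\in\cA_w}J(t,\mu,a),\qquad L_w:=v_{w-}-v_{w+}.
$$
Then $v_\emptyset(0,\cdot)=v$, $v_w=\min\{v_{w+},v_{w-}\}$ and $v_w(T,\cdot)=e^{-\beta T}G$. If $w$ has length $n-1$, Lemma~\ref{lem:stab}(b) shows that $v_{w\pm}(t,\cdot)-J(t,\cdot,a_w)$ are infima of $Cn^{-18}$-Lipschitz functions. Therefore
\begin{equation}\label{eq:L}
|L_w(t,\mu)-L_w(t,\nu)|\le Cn^{-18}\|\mu-\nu\|_* .
\end{equation}

\subsection{Registers}\label{sec:registers}

For a positive integer $k$, let $c_k(x):=\cos(kx_1)$ and $s_k(x):=\sin(kx_1)$. We use the numbers $\mu(s_k)$ as registers. Suppose that we are given
\begin{itemize}
\item a set $\cK$ of at most $2n$ integers in an interval $[\omega,\bar k]$, at mutual distances at least $\omega\ge1$;
\item a \emph{base} feedback $a(t,x,\mu)$ with $\|a(t,\cdot,\mu)\|_r\le C_0$;
\item an amplitude $A\le1$ and \emph{targets} $f_k(t,\mu)\in[-A,A]$, $k\in\cK$.
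\end{itemize}
Let $\mathbf e$ be the first coordinate vector. For $k,l\in\cK$ set
\begin{equation}\label{eq:trunc}
\Gamma_{kl}(\mu):=\tfrac12\mathbf 1_{k=l}+\chi_{1/(8n)}\big(\mu(c_kc_l)-\tfrac12\mathbf 1_{k=l}\big),\qquad
\xi_k(t,\mu):=\chi_A\big(\mu(c_k\,\mathbf e\cdot a(t,\cdot,\mu))\big).
\end{equation}
In the operator norm of $\ell^\infty(\cK)$ we have $\|\Gamma-\frac12\mathrm{Id}\|\le\frac14$, so $\|\Gamma^{-1}\|\le4$. We define
\begin{equation}\label{eq:alpha}
\alpha:=a+g,\qquad g:=\mathbf e\sum_{k\in\cK}g_kc_k,\qquad (g_k)_{k\in\cK}:=\Gamma^{-1}(f-\xi).
\end{equation}
For every $\mu$,
\begin{equation}\label{eq:g}
|g_k|\le8A,\qquad |g|\le16nA .
\end{equation}
Suppose that $a$ and the $f_k$ are $L$-Lipschitz in $\mu$ for $\cW_1$. The entries of $\Gamma$ are $2\bar k$-Lipschitz and the $\xi_k$ are $(L+C\bar k)$-Lipschitz. Hence the $g_k$ are $C(L+n\bar k)$-Lipschitz, and
\begin{equation}\label{eq:lip}
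\alpha\in\cC_{K'}\quad\text{with}\quad K'=C(nL+n^2\bar k),
\end{equation}
where $C$ depends on $C_0$.

We say that the truncations are \emph{inactive} if all arguments of $\chi_{1/(8n)}$ and $\chi_A$ in \eqref{eq:trunc} lie strictly between the truncation levels. Then $\mu(c_k\,\mathbf e\cdot\alpha)=f_k$ exactly, and \eqref{eq:ito} becomes
\begin{equation}\label{eq:register}
\dd\big[k\mu_t(s_k)\big]=k^2\big(f_k-k\mu_t(s_k)\big)\dd t+k\,\dd\operatorname{Im}M_t(k\mathbf e).
\end{equation}
So each register relaxes to its own target, without interference from the base or from the other registers. The next lemma will show that the truncations are inactive, whatever the initial condition.

\begin{lemma}[High frequencies]\label{lem:high}
Let $N\le\infty$, $1\le\omega\le\bar k$ and $\theta>0$. Suppose that $\alpha_t=a_t+g_t$ on $[s,s']$, with $\|a_t\|_r\le C_0$ and $|g_t|\le B$. On $\Omega_N$, for $t\in[s+\theta,s']$, $\omega\le|k|\le2\bar k$ and all $\psi$,
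$$
|\mu_t(\psi e_k)|\le C\|\psi\|_{r-1}\,\eta,\qquad
\eta:=\frac B\omega+\omega^{-10}+e^{-c\omega^2\theta}+\eN\bar k^2,
$$
where $C$ depends on $C_0$.
\end{lemma}

\begin{proof}
For $j=0,\dots,11$, let $H_j\le1$ be the supremum of $|\hat\mu_t(k)|$ over $2^{-j}\omega\le|k|\le2^{j+1}\bar k$ and $s+2^{-j}\theta\le t\le s'$. Take $k$ in the range of $H_j$ and $t$ in the range of $H_{j+1}$. Splitting the Fourier series of $\psi$ at $|l|=2^{-j-1}\omega$ and using \eqref{eq:fourier}, we get
\begin{equation}\label{eq:split}
|\mu_t(\psi e_k)|\le C\|\psi\|_{r-1}\big(H_{j+1}+\omega^{-10}\big).
\end{equation}
We apply \eqref{eq:duhamel} on $[t-2^{-j-1}\theta,t]$, and \eqref{eq:split} to the components of $a_z$. This gives
$$
H_j\le e^{-c\omega^2\theta}+\frac C\omega\big(B+H_{j+1}+\omega^{-10}\big)+C\eN\bar k^2 .
$$
Ten iterations, starting from $H_{11}\le1$, yield $H_1\le C\eta$. We conclude by \eqref{eq:split} with $j=0$.
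\end{proof}

\subsection{Algorithm}\label{sec:algorithm}

Let $N$ be large and $1\le K\le N^\gamma$. With a constant $c_0\in(0,1]$ fixed in Lemma~\ref{lem:member}, set
$$
\lambda:=c_0K,\qquad \tau:=\frac{100\log N}{\lambda},
$$
and assume that $\tau<T$. Note that $\tau\ge1/K\ge\eN$ and $\lambda\ge1$. For $n\ge1$ define
$$
A_n:=n^{-10},\qquad \omega_n:=\lceil\lambda^{1/2}n^{-7}\rceil,\qquad \theta_n:=\tau n^{15},\qquad t_n:=t_{n-1}+2\theta_n,
$$
with $A_0:=1$ and $t_0:=\theta_0:=\tau$. \emph{Stage $n$} is the interval $[t_{n-1},t_n)$. The last stage $n_*$ is the largest $n$ with $t_{n-1}<T$, and it ends at $T$. For $n\le n_*$ we have $\tau n^{16}\le C$, and so $\lambda n^{-14}\ge cn^2\log N$. It follows that
\begin{equation}\label{eq:param}
cn\sqrt{\log N}\le\omega_n\le2\lambda^{1/2}n^{-7},\qquad \omega_n^2\theta_n\ge100\,n\log N,\qquad n_*\le CK^{1/16}.
\end{equation}

\emph{Bank $n$} consists of $n$ distinct multiples $k_{n,1},\dots,k_{n,n}$ of $\omega_n$ in $[\omega_n,3n\omega_n]$, at distance at least $\omega_n$ from bank $n-1$. Such a choice exists because each old frequency excludes at most two multiples. Bank $0$ is empty. The union of banks $n-1$ and $n$ is $\omega_n$-separated, and its largest element satisfies
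\begin{equation}\label{eq:kbar}
\bar k_n\le C\lambda^{1/2}n^{-6}.
\end{equation}
Bank $n$ is read through
$$
Y_{n,i}(\mu):=\frac{k_{n,i}\,\mu(s_{k_{n,i}})}{A_n},\qquad b_{n,i}:=\chi(2Y_{n,i}),\qquad b_n:=(b_{n,1},\dots,b_{n,n}).
$$
A family $(h_w)$ indexed by the words of a given length is extended to the cube by the convex combination
$$
h[b]:=\sum_wh_w\prod_i\frac{1+w_ib_i}2 .
$$
We apply this to the drifts $a_w$ and, for $w$ of length $n-1$, to the functions
$$
\ell_w(\mu):=\chi\Big(\frac{n^{18}}{\theta_n}L_w(t_n\wedge T,\mu)\Big),
$$
which indicate the better child of $w$. Algorithm~\ref{alg} defines the feedback $\alpha^{K,N}$. High frequencies are available early but are expensive to maintain, which is why the word is copied to a new bank at every stage.

\begin{algorithm}[ht]
\caption{The value of $\alpha^{K,N}$ at $(t,\cdot,\mu)$}\label{alg}
\begin{algorithmic}
\State If $t<t_0$, return $0$. Otherwise let $n$ be the stage that contains $t$.
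\State \textbf{Base:} $a:=a[b_{n-1}(\mu)]$.
\State \textbf{Hold:} $\phi_{n-1,i}:=b_{n-1,i}(\mu)$ for $i<n$.
\State \textbf{Copy:} $\phi_{n,i}:=b_{n-1,i}(\mu)$ for $i<n$.
\State \textbf{Compare:} if $t<t_{n-1}+\theta_n$, then $\phi_{n,n}:=\ell[b_{n-1}(\mu)](\mu)$.
\State \textbf{Decide:} if $t\ge t_{n-1}+\theta_n$, then $\phi_{n,n}:=b_{n,n}(\mu)$.
\State Return \eqref{eq:alpha}, with $\cK$ the union of banks $n-1$ and $n$, $A:=A_{n-1}$ and $f_{k_{j,i}}:=A_j\phi_{j,i}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:member}
We have $|\alpha^{K,N}|\le C$. If $c_0$ is small enough, depending only on the data, then $\alpha^{K,N}\in\cC_K$.
\end{lemma}

\begin{proof}
For each $\mu$ the base is a regular drift, so the first claim follows from \eqref{eq:g}. In stage $n$, each $b_{j,i}$ is Lipschitz with constant $2\bar k_n^2/A_n\le C\lambda n^{-2}$. By \eqref{eq:L}, each $\ell_w$ is Lipschitz with constant $C/\theta_n\le C\lambda n^{-15}$. Moreover, $|h[b]-h[b']|\le\max_w|h_w|\sum_i|b_i-b'_i|$. Hence the base and the targets are $L$-Lipschitz with $L=C\lambda/n$. By \eqref{eq:lip} and \eqref{eq:kbar}, $\alpha^{K,N}\in\cC_{C\lambda}$, and $C$ does not depend on $c_0$.
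\end{proof}

\section{Examples}\label{sec:examples}

If every initial distribution has a unique optimal drift, then $\Lambda=0$. If some smooth positive density has finitely many optimal drifts, and at least two, then $\Lambda>0$ by Proposition~\ref{prop:uc}. Symmetry gives another criterion.

\subsection{Symmetry breaking}

\begin{proposition}\label{prop:sym}
Suppose that $F$ and $G$ are invariant under translations, and that the zero drift is not optimal for $U$. Then $\Lambda>0$.
\end{proposition}

\begin{proof}
The compact set $\cV(U)$ consists of gradients and is invariant under translations. If it were convex, it would contain the average of the translates of one of its elements, which is zero. By invariance, $\delta_\mu F(U,\cdot)$ and $\delta_\mu G(U,\cdot)$ are constant, so \eqref{eq:mfg} has a solution with $m\equiv U$ and $\nabla u\equiv0$. By Proposition~\ref{prop:uc}, an optimal drift that vanishes at time zero vanishes identically. This contradicts the hypothesis.
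\end{proof}

\subsection{Kuramoto mean field control problem}

Let $d=1$, $G=0$ and $F(\mu)=-\frac\kappa2\iint\cos(x-y)\,\mu(\dd x)\mu(\dd y)=-\frac\kappa2|\hat\mu(1)|^2$ with $\kappa>0$. This is the control problem associated with the game of \cite{CCS}.

\begin{proposition}\label{prop:kuramoto}
If $\kappa<\beta^2/4$, then $\Lambda=0$. If $\kappa>\frac12(2+\beta)^2+2\pi^2/T^2$, then $\Lambda>0$.
\end{proposition}

\begin{proof}
Consider the cost as a function of an adapted square integrable control process. Conditioning the control on the state gives a pair $(m,a)$ whose cost is no larger, so the infimum is again $v(\mu)$. Let $\dot\zeta$ be a perturbation of the control, with $\zeta_0=0$, and let primes denote an independent copy. The second derivative of the cost in this direction is
$$
\E\int_0^Te^{-\beta t}\Big[\dot\zeta_t^2+\frac\kappa2\cos(X_t-X'_t)(\zeta_t-\zeta'_t)^2\Big]\dd t
\ge\Big(\frac{\beta^2}4-\kappa\Big)\E\int_0^Te^{-\beta t}\zeta_t^2\,\dd t .
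$$
Here we wrote $\zeta=e^{\beta t/2}y$ and used $\int(\dot y+\beta y/2)^2\ge\frac{\beta^2}4\int y^2$. If $\kappa<\beta^2/4$, the cost is strictly convex and the optimal drift is unique.

For the second claim, let $y(t):=e^{\beta t/2}\sin(\pi t/T)$. The density $m_t=1+2\epsilon y\cos x$ starts from $U$ and solves the Fokker--Planck equation with flux $am=-2\epsilon(\dot y+y)\sin x$. Its cost is
$$
\epsilon^2\int_0^Te^{-\beta t}\Big[(\dot y+y)^2-\frac\kappa2y^2\Big]\dd t+O(\epsilon^3)
=\frac{\epsilon^2T}2\Big[\frac{\pi^2}{T^2}+\Big(1+\frac\beta2\Big)^2-\frac\kappa2\Big]+O(\epsilon^3).
$$
For small $\epsilon$ this is less than $J(U,0)=0$, and Proposition~\ref{prop:sym} applies.
\end{proof}

\begin{remark}
A time change reduces a constant volatility $\sigma$ to $\sqrt2$. It replaces $(\beta,T,\kappa)$ by $(2\beta/\sigma^2,\sigma^2T/2,4\kappa/\sigma^4)$. The two conditions become $\kappa<\beta^2/4$ and $\kappa>\frac12(\sigma^2+\beta)^2+2\pi^2/T^2$. For the values $\beta=\sigma=1$ and $T=20$ of \cite{STY}, they cover $\kappa<0.25$ and $\kappa\ge2.05$. The sub-critical and super-critical experiments there use $\kappa=0.2$ and $\kappa=2.5$.
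\end{remark}

\section{Convergence}\label{sec:convergence}

\begin{theorem}[Worst-case regret of Lipschitz feedbacks]\label{thm:main}
Let Assumption~\ref{asm} hold.
\begin{enumerate}
\item[(i)] If $\cV(\mu)$ is convex for every $\mu\in\cP$, then $R_K\to0$ as $K\to\infty$, and $R^N_K\to0$ as $\min\{K,N\}\to\infty$.
\item[(ii)] Otherwise $\inf_KR_K>0$, and there are $c,C,N_0$ such that
$$
c\,\min\Big\{1,\frac{\log N}K\Big\}\le R^N_K\le C\,\min\Big\{1,\frac{\log N}K\Big\},
\qquad N\ge N_0,\quad 1\le K\le N^{\gamma}.
$$
Moreover, for any sequence $K_N\ge1$, we have $R^N_{K_N}\to0$ if and only if $K_N/\log N\to\infty$.
\end{enumerate}
\end{theorem}

The proof has four parts.
\begin{itemize}
\item In Proposition~\ref{prop:obstruction}, we show that over a short time $h$ every Lipschitz feedback loses about $\Lambda h$ from some initial distribution.
\item In Lemmas~\ref{lem:poc} and~\ref{lem:recover}, we show that the particles follow the mean field flow up to a time of order $(\log N)/K$, and cannot recover the loss afterwards.
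\item In Proposition~\ref{prop:upper}, we bound the regret of Algorithm~\ref{alg}.
\item In Proposition~\ref{prop:convex}, we treat the convex case by storing a continuous selection in the registers.
\end{itemize}

\subsection{A topological obstruction}

For the mean field flow started from $\mu$, the loss incurred up to time $h$ is
\begin{equation}\label{eq:D}
D_h(\mu,\alpha):=I_{0,h}+v(h,\mu_h)-v(\mu)\ \le\ J(\mu,\alpha)-v(\mu).
\end{equation}

\begin{proposition}\label{prop:obstruction}
With $\Lambda$ as in \eqref{eq:Lambda},
$$
\liminf_{h\downarrow0}\ \frac1h\ \inf_{\alpha\in\cC}\ \sup_{\mu\in\cP}D_h(\mu,\alpha)\ge\Lambda .
$$
\end{proposition}

\begin{proof}
Fix $\nu\in\cP$ and a point $q$ of the compact convex set $Q:=\overline{\operatorname{conv}}\,\cV(\nu)$. Let $Z$ have law $\nu$ and be independent of $W$. We identify $p\in L^2(\nu)$ with the random vector $p(Z)$. Norms and inner products in this proof are those of square integrable random vectors, and $\Pi$ is the projection onto $Q$ in that space.

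\step{1}{Choice of the initial distribution}
Let $h>0$ and $\alpha\in\cC$. For $y\in Q$, solve \eqref{eq:mf} from $X_0=Z+h(q-y)$ and set
$$
\bar\alpha(y):=\frac1h\int_0^h\alpha(t,X_t,\mu_t)\,\dd t .
$$
Since $\alpha$ is Lipschitz, $y\mapsto\bar\alpha(y)$ is continuous. By Schauder's theorem there is $y\in Q$ with $y=\Pi\bar\alpha(y)$. From now on, $X$, $\mu_t$ and $\bar\alpha$ correspond to this fixed point. As $\Pi$ is nonexpansive,
\begin{equation}\label{eq:proj}
\|\bar\alpha-p\|\ge\|y-p\|,\qquad p\in Q .
\end{equation}

\step{2}{Compactness}
Take a sequence of pairs $(h,\alpha)$, with $h\to0$, that realizes the lower limit in the statement. We may assume that this limit is finite, so that $D_h(\mu_0,\alpha)/h$ is bounded above. Set $\mathcal E:=h^{-1}\int_0^h\mu_t(|\alpha_t|^2)\dd t\ge\|\bar\alpha\|^2$. Using the zero drift on $[0,h]$ and the Lipschitz continuity of $v(h,\cdot)$, we get
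$$
v(\mu_0)\le Ch+v\big(h,\cL(X_h-h\bar\alpha)\big)\le v(h,\mu_h)+Ch(1+\mathcal E^{1/2}).
$$
Thus $D_h(\mu_0,\alpha)/h\ge\frac12e^{-\beta h}\mathcal E-C(1+\mathcal E^{1/2})$, and $\mathcal E$ is bounded along the sequence. In particular, $\sup_{t\le h}\|X_t-Z\|\to0$.

Let $a^h$ be optimal for $(h,\mu_h)$, and extend it to $[0,h]$ by its value at time $h$. By Proposition~\ref{prop:opt}, a subsequence converges in $\|\cdot\|_{\infty,r}$ to a continuous regular drift $a$. For $a'\in\cA(\nu)$, the inequality $J(h,\mu_h,a^h)\le J(h,\mu_h,a')$ passes to the limit. Hence $a\in\cA(\nu)$ and $p:=a(0,\cdot)\in\cV(\nu)$. Moreover, $\|a^h(h,X_h)-p\|\to0$.

\step{3}{Expansion}
We apply Lemma~\ref{lem:stab}(c) at $(0,\nu)$ with $\zeta=h(q-y)$. The resulting inequality is affine in the initial drift, so it extends from $\cV(\nu)$ to $q\in Q$:
\begin{equation}\label{eq:exp1}
v(\mu_0)\le v(\nu)-h\langle q,q-y\rangle+o(h).
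\end{equation}
Next, let $X'$ solve $\dd X'_t=p(X'_t)\dd t+\sqrt2\,\dd W_t$ with $X'_0=Z$. In mean square,
$$
X'_h-X_h=h(p-\bar\alpha-q+y)+o(h).
$$
Following $X'$ up to time $h$ and continuing optimally is admissible for $\nu$. With Lemma~\ref{lem:stab}(c) at $(h,\mu_h)$, this gives
\begin{equation}\label{eq:exp2}
v(\nu)\le h\Big[\frac12\|p\|^2+F(\nu)\Big]+v(h,\mu_h)-h\langle p,p-\bar\alpha-q+y\rangle+o(h).
\end{equation}
We also have $I_{0,h}\ge h[\frac12\|\bar\alpha\|^2+F(\nu)]-o(h)$. We combine this with \eqref{eq:exp1} and \eqref{eq:exp2}, and then use \eqref{eq:proj}:
\begin{align*}
\frac1hD_h(\mu_0,\alpha)+o(1)
&\ge\frac12\|\bar\alpha-p\|^2+\langle q-p,q-y\rangle\\
&\ge\frac12\|y-p\|^2+\langle q-p,q-y\rangle
=\frac12\|q-p\|^2+\frac12\|q-y\|^2 .
\end{align*}
The right side is at least $\frac12\operatorname{dist}(q,\cV(\nu))^2$. Since $\nu$ and $q$ are arbitrary, the proof is complete.
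\end{proof}

\subsection{Propagation of chaos}

We use the following bound, which is weaker than that of \cite{FG}. For the empirical measure $\bar\mu^N$ of $N$ independent samples from any $\mu\in\cP$,
\begin{equation}\label{eq:FG}
\E\,\cW_1(\bar\mu^N,\mu)\le\delta_N:=CN^{-1/(d+2)}.
\end{equation}

\begin{lemma}\label{lem:poc}
Let $\alpha\in\cC_K$ and let the particles start independently from $\mu$. For $h\le T$,
$$
\Big|\E\big[I_{0,h}+v(h,\mu^N_h)\big]-v(\mu)-D_h(\mu,\alpha)\Big|\le CKe^{2Kh}N^{-1/(d+2)} .
$$
\end{lemma}

\begin{proof}
Let $\bar X^i$ solve \eqref{eq:mf} with the initial condition and the noise of $X^i$, and set $\Delta_t:=\E|X^1_t-\bar X^1_t|$. Then $\E\,\cW_1(\mu^N_t,\mu_t)\le\Delta_t+\delta_N$ and $\Delta_t\le K\int_0^t(2\Delta_z+\delta_N)\dd z$. Hence $2\Delta_t+\delta_N\le\delta_Ne^{2Kt}$. The function $\frac12|\alpha|^2$ is $K^2$-Lipschitz, and $F$ and $v(h,\cdot)$ are Lipschitz. So the error is at most $C\delta_N(K^2\int_0^he^{2Kt}\dd t+e^{2Kh})$.
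\end{proof}

The next lemma is a pathwise form of the known fact that a finite population improves on the mean field value by at most a negative power of $N$; see \cite{CDJS,DDJ}.

\begin{lemma}\label{lem:recover}
For every $\alpha\in\cC$, $\mu\in\cP$ and $h\le T$,
$$
J^N(\mu,\alpha)\ge\E\big[I_{0,h}+v(h,\mu^N_h)\big]-CN^{-\gamma},
$$
where $C$ does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Let $\eta:=N^{-\gamma}=\eN^{1/(d+3)}$, and let $\rho$ be the heat kernel at time $\eta^2$. We work on $\Omega_N$. Let $m$ solve
$$
\partial_tm=\Delta m-\operatorname{div}j,\qquad j_t:=\rho*(\alpha_t\mu^N_t),\qquad m_h=\rho*\mu^N_h .
$$
By \eqref{eq:duhamel},
$$
\|m_t-\rho*\mu^N_t\|_\infty\le2\eN\sum_k|k|^2e^{-\eta^2|k|^2}=:\eta'\le C\eta .
$$
Therefore $\tilde m:=(m+\eta')/(1+\eta')$ is a flow of positive probability densities, with flux $\tilde\jmath:=j/(1+\eta')$, and $\cW_1(\tilde m_t,\mu^N_t)\le C\eta$. By the Cauchy--Schwarz inequality,
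$$
\int\frac{|\tilde\jmath_t|^2}{\tilde m_t}\dd U\le\int\frac{|j_t|^2}{\rho*\mu^N_t}\dd U\le\mu^N_t(|\alpha_t|^2).
$$
Proposition~\ref{prop:opt} and Lemma~\ref{lem:stab}(a) now give $v(h,\mu^N_h)\le I_{h,T}+e^{-\beta T}G(\mu^N_T)+C\eta$. Outside $\Omega_N$ this inequality holds with $C$ in place of $C\eta$, and we conclude by \eqref{eq:prob}.
\end{proof}

\subsection{Cost of the algorithm}

We first show that a perturbation which is small in a weak sense costs little more than its energy.

\begin{lemma}[Comparison]\label{lem:compare}
Let $N\le\infty$. On $\Omega_N$, the following holds for every regular drift $a$. If
$$
\mu_z(|\alpha_z-a_z|^2)\le\delta\qquad\text{and}\qquad|\mu_z((\alpha_z-a_z)\cdot\psi)|\le\delta\|\psi\|_{r-1}
$$
for all $z\in[s,t)$ and all vector fields $\psi$, then
$$
I_{s,t}+J(t,\mu_t,a)\le J(s,\mu_s,a)+C\big(\delta(t-s)+\eN\big).
$$
\end{lemma}

\begin{proof}
Let $m$ be the mean field flow of $a$ with $m_s=\mu_s$. We use solutions of the backward Kolmogorov equation of $a$ as test functions in \eqref{eq:weak}, and obtain $\|\mu_z-m_z\|_*\le C(\delta(t-s)+\eN)$ on $[s,t]$. Expanding the square gives $\mu_z(|\alpha_z|^2)\le\mu_z(|a_z|^2)+C\delta$. Finally, $F$, $J(t,\cdot,a)$ and $\mu\mapsto\mu(|a_z|^2)$ are Lipschitz for $\|\cdot\|_*$.
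\end{proof}

\begin{proposition}\label{prop:upper}
In the setting of subsection~\ref{sec:algorithm}, for every initial configuration $x^N\in(\T^d)^N$,
$$
J^N(x^N,\alpha^{K,N})\le v(\mu^N(x^N))+C\,\frac{\log N}K .
$$
\end{proposition}

\begin{proof}
All estimates below hold for large $N$, uniformly in $K$, $x^N$ and $n\le n_*$.

\step{1}{The truncations are inactive}
On $[t_{n-1}-\theta_{n-1},t_n)$ the base is bounded in $C^r$, and $|g|\le CnA_n$ by \eqref{eq:g}. We apply Lemma~\ref{lem:high} with $\omega=\omega_n$, $\bar k=\bar k_n$ and $\theta=\theta_{n-1}\ge2^{-15}\theta_n$. By \eqref{eq:param} and \eqref{eq:kbar},
$$
\eta\le C\Big(\frac{nA_n}{\omega_n}+\omega_n^{-10}+N^{-cn}+\eN Kn^{-12}\Big)\le\frac{CA_n}{\sqrt{\log N}} .
$$
Thus, on $\Omega_N$ and throughout stage $n$,
\begin{equation}\label{eq:small}
|\mu_t(\psi e_k)|\le\frac{CA_n}{\sqrt{\log N}}\|\psi\|_{r-1},\qquad\omega_n\le|k|\le2\bar k_n .
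\end{equation}
The frequencies in $\cK$, their sums and their nonzero differences all lie in this range. Since $2c_kc_l=c_{k+l}+c_{k-l}$ and $A_n\le1/n$, the truncations are inactive on $\Omega_N$.

By \eqref{eq:register}, each register in use, $Y_t=Y_{j,i}(\mu_t)$ with $k=k_{j,i}$ and $\phi=\phi_{j,i}$, then satisfies
\begin{equation}\label{eq:Y}
\dd Y_t=k^2(\phi-Y_t)\,\dd t+\dd\tilde M_t,\qquad\tilde M_t:=\frac k{A_j}\operatorname{Im}M_t(k\mathbf e).
\end{equation}
On $\Omega_N$ we have $|\tilde M_t|\le\eN\bar k_n^3/A_n\le C\eN K^{3/2}\le1/100$.

\step{2}{Writing and holding}
We note three consequences of \eqref{eq:Y} on $\Omega_N$. Each has a symmetric version for negative values.
\begin{itemize}
\item[(W)] If $\phi=1$ during a time at least $\theta_n$, then $Y\ge3/4$ at the end of that time.
\item[(H1)] While $\phi=\chi(2Y)$, a register that has once been at least $3/4$ remains above $1/2$.
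\item[(H2)] While $\phi=\chi(2Y)$, a register that is at least $1/2$ at time $s$ is at least $3/4$ after time $s+4/k^2$.
\end{itemize}
For (W), we always have $|Y|\le k/A_n$. Variation of constants and \eqref{eq:param} give
$$
|Y-1|\le N^{-100n}(1+k/A_n)+1/50\le1/4 .
$$
For the other two, note that $\chi(2y)-y\ge1/8$ on $[1/8,7/8]$ and that the increments of $\tilde M$ are at most $1/50$. So, once $Y$ is at or above a level in $[1/2,7/8]$, it cannot fall more than $1/50$ below that level. Starting from $1/2$ or above, it is at least $7/8$ within a time $8(3/8+1/50)/k^2\le4/k^2$.

\step{3}{Each decision is made in time}
Let $n<n_*$, $k=k_{n,n}$, $Y_t=Y_{n,n}(\mu_t)$ and $s=t_{n-1}+\theta_n$. Let $S_n$ be the first time in $[s,t_n]$ at which $|Y|\ge1/2$ or the truncations fail to be inactive, with $S_n=t_n$ if there is none. Before $S_n$ we have $\mu_t(c_k^2)\in[3/8,1]$. With $\varrho^2:=6k^2/(NA_n^2)\ge6/N$, it follows that
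$$
\dd Y_t=k^2Y_t\,\dd t+\dd\tilde M_t,\qquad
\dd\langle\tilde M\rangle_t=k^2\varsigma_t^2\,\dd t,\qquad
\varsigma_t^2=\frac{\varrho^2}3\mu_t(c_k^2)\in\Big[\frac{\varrho^2}8,\frac{\varrho^2}3\Big].
$$
The function $\Phi(y):=(y^2+\varrho^2)^{-1/2}$ satisfies
$$
y\Phi'+\frac{\varsigma^2}2\Phi''=-\Phi^3\Big[y^2+\frac{\varsigma^2}2-\frac32\varsigma^2y^2\Phi^2\Big]
\le-\Phi^3\Big[\frac{y^2}2+\frac{\varrho^2}{16}\Big]\le-\frac\Phi{16}.
$$
Hence $e^{k^2(t-s)/16}\Phi(Y_t)$, stopped at $S_n$, is a supermartingale. By \eqref{eq:param},
$$
\PP\big(S_n>s+\theta_n/2\big)\le e^{-k^2\theta_n/32}\,\frac{\Phi(0)}{\Phi(1/2)}\le N^{-3n}\sqrt{1+N/24}\le N^{-2n}.
$$
Let $\Omega'_N$ be the part of $\Omega_N$ on which none of these events occurs. Its complement has probability at most $C/N$. On $\Omega'_N$, Step 1 shows that $|Y|\ge1/2$ at time $S_n$. Since $4/k^2\le\theta_n/2$, (H2) gives $|Y_{n,n}(\mu_{t_n})|\ge3/4$. We denote the sign of this register by $w_n$, and set $w^n:=(w_1,\dots,w_n)$. In the next two steps we work on $\Omega'_N$.

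\step{4}{The stored word}
We claim that $w_iY_{n,i}(\mu_{t_n})\ge3/4$ for $i\le n<n_*$. If this holds for $n-1$, then (H1) shows that $b_{n-1}(\mu_t)=w^{n-1}$ throughout stage $n$. The claim for $n$ follows from (W) when $i<n$, and from Step 3 when $i=n$. Consequently, with $w=w^{n-1}$, the base in stage $n\le n_*$ is $a_w$, and $\phi_{n,n}=\ell_w(\mu_t)$ in the first half of that stage.

We next show that the new letter is almost the better one:
\begin{equation}\label{eq:letter}
v_{w^n}(t_n,\mu_{t_n})\le v_{w^{n-1}}(t_n,\mu_{t_n})+Cn^{-18}\theta_n,\qquad n<n_* .
\end{equation}
By \eqref{eq:weak} and $|\alpha^{K,N}|\le C$, we have $\|\mu_t-\mu_{t_n}\|_*\le C(\theta_n+\eN)\le C\theta_n$ in stage $n$. By \eqref{eq:L}, $L_w(t_n,\mu_t)$ therefore stays within $C'n^{-18}\theta_n$ of $L:=L_w(t_n,\mu_{t_n})$, for some constant $C'$. If $|L|\le(C'+1)n^{-18}\theta_n$, then both letters satisfy \eqref{eq:letter}. Otherwise $\ell_w(\mu_t)=\operatorname{sign}L$ throughout the stage. Then (W) and (H1) give $w_n=\operatorname{sign}L$, which is the child with the smaller value.

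\step{5}{Summing over the stages}
Let $a\in\cA_w$ with $w=w^{n-1}$. In stage $n$ we have $\alpha_t-a_t=(a_w-a)_t+g_t$. Here $\|a_w-a\|_{\infty,r}\le Cn^{-18}$ and $|g_t|^2\le Cn^2A_n^2=Cn^{-18}$. By \eqref{eq:g} and \eqref{eq:small},
$$
|\mu_t(g_t\cdot\psi)|\le CnA_n^2\|\psi\|_{r-1}.
$$
So Lemma~\ref{lem:compare} applies with $\delta=Cn^{-18}$. We take the infimum over $a\in\cA_w$, and use \eqref{eq:letter} and $n^{-18}\theta_n=\tau n^{-3}$:
$$
I_{t_{n-1},t_n}+v_{w^n}(t_n,\mu_{t_n})\le v_{w^{n-1}}(t_{n-1},\mu_{t_{n-1}})+C(\tau n^{-3}+\eN).
$$
In the last stage \eqref{eq:letter} is not needed, and the left side is replaced by $I_{t_{n_*-1},T}+e^{-\beta T}G(\mu_T)$. On $[0,t_0]$, Lemma~\ref{lem:compare} with $\delta=C$ gives $I_{0,t_0}+v_\emptyset(t_0,\mu_{t_0})\le v(\mu_0)+C\tau$. Since $n_*\eN\le C/K\le C\tau$, adding these inequalities yields
$$
I_{0,T}+e^{-\beta T}G(\mu_T)\le v(\mu^N(x^N))+C\tau\qquad\text{on }\Omega'_N .
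$$
The pathwise cost is always bounded by $C$, so the complement of $\Omega'_N$ contributes at most $C/N$.
\end{proof}

\subsection{The convex case}

We use Cellina's approximate selection theorem \cite[Section 1.12]{AC}. It states that if an upper semicontinuous set-valued map from a metric space to a Banach space has nonempty convex values, then for every $\eta>0$ the $\eta$-neighborhood of its graph contains the graph of a continuous function.

\begin{proposition}\label{prop:convex}
Suppose that $\Lambda=0$. For each $\epsilon\in(0,1)$ there is $\alpha\in\cC$ such that $J(\mu,\alpha)\le v(\mu)+C\epsilon$ for all $\mu\in\cP$.
\end{proposition}

\begin{proof}
We first select nearly optimal drifts continuously, and then realize the selection by a feedback.

\step{1}{A continuous selection}
Let $P$ be the heat semigroup at time $\epsilon^2$, so that $\cW_1(P\mu,\mu)\le C\epsilon$. The compact set $P(\cP)$ consists of smooth positive densities. On it, $\cV(\nu)$ is a convex subset of $C(\T^d;\R^d)$, and the graph
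$$
\cG:=\{(\nu,a(0,\cdot)):\nu\in P(\cP),\ a\in\cA(\nu)\}
$$
is compact. By Proposition~\ref{prop:uc}, $(\nu,a)\mapsto(\nu,a(0,\cdot))$ is a continuous bijection from a compact set onto $\cG$. Its inverse is thus uniformly continuous. Choose $\eta\le\epsilon$ such that points of $\cG$ at distance less than $6\eta$ correspond to drifts within $\epsilon$ of each other in $\|\cdot\|_{\infty,r}$.

Let $y$ be a continuous function on $P(\cP)$ whose graph lies within $\eta$ of $\cG$, and let $(\nu_i,a_i(0,\cdot))_{i\le n}$ be an $\eta$-net of $\cG$. For each $i$, consider the open set of $\mu$ for which $(P\mu,y(P\mu))$ is at distance less than $3\eta$ from the $i$-th point. These sets cover $\cP$. Let $(p_i)$ be a Lipschitz partition of unity subordinate to them. For a given $\mu$, the drifts $a_i$ with $p_i(\mu)>0$ are within $\epsilon$ of each other, and each is optimal for a measure within $C\epsilon$ of $\mu$. By Lemma~\ref{lem:stab}(a),
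\begin{equation}\label{eq:selection}
J(\mu,a^\mu)\le v(\mu)+C\epsilon,\qquad\text{where}\quad a^\mu:=\sum_ip_i(\mu)a_i .
\end{equation}

\step{2}{Storing the weights}
Set $A:=\epsilon/n$, $k_i:=i\omega$ and $Y_i(\mu):=k_i\mu(s_{k_i})/A$. The integer $\omega$ and a time $h\le\min\{\epsilon,T/2\}$ are chosen below. Let $\alpha=0$ on $[0,h)$, and afterwards define $\alpha$ by \eqref{eq:alpha}:
\begin{itemize}
\item on $[h,2h)$, with base $0$ and targets $Ap_i(\mu)$;
\item on $[2h,T]$, with base $\sum_i\chi(Y_i(\mu))a_i$ and targets $A\chi(Y_i(\mu))$.
\end{itemize}
Then $\alpha\in\cC$ and $|g|\le16\epsilon$. Along the mean field flow, $\cW_1(\mu_t,\mu_0)\le C\sqrt h$ for $t\le2h$, independently of $\omega$. We fix $h$ so small that $|p_i(\mu_t)-p_i(\mu_0)|\le\epsilon/n$ on this interval, for all $\mu_0$.

Now let $\omega$ be large. By Lemma~\ref{lem:high} with $N=\infty$, the truncations are inactive on $[h,T]$ for all $\mu_0$. By \eqref{eq:register}, $\dot Y_i=k_i^2(p_i(\mu_t)-Y_i)$ on $[h,2h]$. Since $|Y_i|\le k_i/A$, this gives $|Y_i(\mu_{2h})-p_i(\mu_0)|\le2\epsilon/n$ for large $\omega$. After time $2h$ we have $\dot Y_i=k_i^2(\chi(Y_i)-Y_i)$, so $\chi(Y_i)$ is constant. Hence $|\alpha_t-a^{\mu_0}_t|\le C\epsilon$ on $[2h,T]$. We apply Lemma~\ref{lem:compare} with $\delta=C$ on $[0,2h]$ and with $\delta=C\epsilon$ on $[2h,T]$. This gives $J(\mu_0,\alpha)\le J(\mu_0,a^{\mu_0})+C\epsilon$, and \eqref{eq:selection} completes the proof.
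\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:recover} with $h=0$ and \eqref{eq:FG} show that
\begin{equation}\label{eq:trivial}
R^N_K\ge-CN^{-\gamma}\qquad\text{for all }K .
\end{equation}

(i) Proposition~\ref{prop:convex} gives $R_K\to0$. For the feedback of that proposition, Lemma~\ref{lem:poc} with $h=T$ shows that $J^N(\mu,\alpha)\to J(\mu,\alpha)$ uniformly in $\mu$. Since $R^N_K$ is nonincreasing in $K$, this and \eqref{eq:trivial} prove the second claim.

(ii) Now $\Lambda>0$. By Proposition~\ref{prop:obstruction} there is $h_0\in(0,T)$ such that
$$
\sup_\mu D_h(\mu,\alpha)\ge\Lambda h/2,\qquad h\le h_0,\quad\alpha\in\cC .
$$
By \eqref{eq:D}, $R_K\ge\Lambda h_0/2$ for all $K$. Let $1\le K\le N^\gamma$ and $h:=\min\{h_0,\gamma\log N/(2K)\}$. As $3\gamma<1/(d+2)$, we have $Ke^{2Kh}N^{-1/(d+2)}\le N^{-\gamma}$. Lemmas~\ref{lem:poc} and~\ref{lem:recover} give
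$$
R^N_K\ge\Lambda h/2-CN^{-\gamma}.
$$
Since $h\ge\min\{h_0,\frac\gamma2N^{-\gamma}\log N\}$, the right side is at least $\Lambda h/4$ for large $N$. This is the lower bound.

The zero feedback gives $R^N_K\le C$, which suffices for the upper bound when $\tau\ge T$. When $\tau<T$, we average Proposition~\ref{prop:upper} over the initial configuration and use \eqref{eq:FG}. We obtain $R^N_K\le C(\log N)/K+C\delta_N\le C(\log N)/K$.

Finally, suppose that $K_N/\log N\to\infty$. The upper bound at $\min\{K_N,N^\gamma\}$, the monotonicity in $K$ and \eqref{eq:trivial} give $R^N_{K_N}\to0$. If instead $K_N/\log N$ is bounded along a subsequence, the lower bound keeps $R^N_{K_N}$ away from zero along it.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The convexity of the sets $\cV(\mu)$ decides whether one Lipschitz feedback can serve all initial distributions. Without it, every such feedback has an initial distribution from which it hesitates between optimizers. The fluctuations of a finite population can end the hesitation in a time of order $(\log N)/K$, and the regret is of the same order.

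The lower bound applies to any class of networks contained in $\cC_K$, whatever its size, its features and its training. It is a worst-case statement, so it is compatible with good transfer on the particular distributions tested in an experiment. The upper bound concerns the whole class $\cC_K$. Algorithm~\ref{alg} uses the optimal drifts, and we do not claim that gradient descent finds a comparable feedback. We have not determined the sharp constant in the rate, nor treated common noise or a fixed time step.

\appendix
\section{Proof of Proposition \ref{prop:uc}}

As in \cite{BC}, we use the method of Lions and Malgrange. Let $y:=(\nabla u^1-\nabla u^2,\,m^1-m^2)$, let $S:=\operatorname{diag}(\Delta,-\Delta)$, and let $\|\cdot\|$ be the norm of $L^2(\T^d)$. Constants may depend on the two solutions. Differentiating the first equation of \eqref{eq:mfg} in $x$ and subtracting, we get
$$
\|\partial_ty+Sy\|^2\le C\|y\|_{H^1}^2\le C\big(\|y\|^2+\|Sy\|\,\|y\|\big),\qquad y(0)=0 .
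$$
Let $h\le T$, and let $\zeta$ be a smooth function of time with $\zeta=1$ on $[0,h/2]$ and $\zeta(h)=0$. For $\lambda>0$, set $\varphi(t):=\lambda(t-h)^2/2$ and $z:=e^\varphi\zeta y$. Then
$$
e^\varphi(\partial_t+S)(\zeta y)=\partial_tz+(S-\varphi')z .
$$
We square this identity and integrate over $[0,h]$. Since $S$ is symmetric and $z(0)=z(h)=0$, the cross term equals $\lambda\int\|z\|^2$. Therefore
$$
\int_0^h\Big(\|(S-\varphi')z\|^2+\lambda\|z\|^2\Big)\dd t\le C\int_0^h\Big(\|z\|^2+\|Sz\|\,\|z\|\Big)\dd t+C_he^{2\varphi(h/2)} .
$$
As $|\varphi'|\le\lambda h$, there is a constant $C'$, independent of $\lambda$ and $h$, such that
$$
C\big(\|z\|^2+\|Sz\|\,\|z\|\big)\le\|(S-\varphi')z\|^2+C'(1+\lambda h)\|z\|^2 .
$$
If $C'h\le1/2$ and $\lambda\ge4C'$, we obtain $\frac\lambda4\int_0^h\|z\|^2\dd t\le C_he^{2\varphi(h/2)}$. On $[0,h/2]$ we have $\|z\|\ge e^{\varphi(h/2)}\|y\|$. Letting $\lambda\to\infty$ gives $y=0$ on $[0,h/2]$. The argument can be restarted at any time before $T$ at which $y$ vanishes. By continuity, $y=0$ on $[0,T]$. \qed

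\begin{thebibliography}{99}

\bibitem{AC} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.

\bibitem{BC} A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. \emph{NoDEA Nonlinear Differential Equations Appl.}, 25, 2018. arXiv:1612.01877.

\bibitem{CDJS} P. Cardaliaguet, S. Daudin, J. Jackson, and P. E. Souganidis. An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.}, 61(6):3341--3369, 2023.

\bibitem{CJMS} P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos, and P. E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373, 2023.

\bibitem{CS} P. Cardaliaguet and P. E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. \emph{NoDEA Nonlinear Differential Equations Appl.}, 30, 2023.

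\bibitem{CCS} R. Carmona, Q. Cormier, and H. M. Soner. Synchronization in a Kuramoto mean field game. \emph{Comm. Partial Differential Equations}, 48(9):1214--1244, 2023.

\bibitem{DDJ} S. Daudin, F. Delarue, and J. Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.}, 287, 2024.

\bibitem{DLZ} G. Dayan\i kl\i, M. Lauri\`ere, and J. Zhang. Deep learning for population-dependent controls in mean field control problems with common noise. arXiv:2306.04788, 2023.

\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162:707--738, 2015.

\bibitem{Kifer} Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.}, 40:74--96, 1981.

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

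\bibitem{KS} N. N. Krasovskii and A. I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{KV} K. Kunisch and D. V\'asquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981, 2023.

\bibitem{Lamport} L. Lamport. Buridan's principle. \emph{Found. Phys.}, 42:1056--1066, 2012.

\bibitem{Marino} L. R. Marino. General theory of metastable operation. \emph{IEEE Trans. Comput.}, C-30(2):107--115, 1981.

\bibitem{Munoz} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

\bibitem{Perrin} S. Perrin, M. Lauri\`ere, J. P\'erolat, R. \'Elie, M. Geist, and O. Pietquin. Generalization in mean field games by learning master policies. arXiv:2109.09717, 2021.

\bibitem{PW} H. Pham and X. Warin. Mean-field neural networks-based algorithms for McKean--Vlasov control problems. arXiv:2212.11518, 2022.

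\bibitem{PY} S. Pradhan and S. Y\"uksel. Near optimality of Lipschitz and smooth policies in controlled diffusions. arXiv:2405.16223, 2024.

\bibitem{STY} H. M. Soner, J. Teichmann, and Q. Yan. Learning algorithms for mean field optimal control. arXiv:2503.17869, 2025.

\bibitem{Sontag} E. D. Sontag. Stability and stabilization: discontinuities and the effect of disturbances. In \emph{Nonlinear Analysis, Differential Equations and Control}, pages 551--598. Kluwer, 1999.

\bibitem{Wit} H. S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6(1):131--147, 1968.

\end{thebibliography}

\end{document}
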